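# Exact Recovery from Eigenvector Entries at and below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05C80, 60B20

**Abstract**

Plant a clique on $k=\Theta(\sqrt n)$ vertices of $\mathbf G_{n,1/2}$ and sort the entries of the second eigenvector of the adjacency matrix. Write $k=\sqrt n-t\,n^{1/4}/\sqrt{\log n}$. We prove that the clique is exactly one end of the sorted list with probability

$$\mathbb P\left(|Z|>(1+\sqrt2)\,t\right)+o(1),$$

where $Z$ is standard normal. So no clean-up is needed at the spectral threshold $k=\sqrt n$, or slightly below it, although only a vanishing fraction of the eigenvector's mass then lies on the clique. If any eigenvector may be used, there is a sharp threshold at $k=\sqrt n-(1-1/\sqrt2)\,n^{1/4}$. More generally, for a planted community of size $n^\beta$, the second eigenvector starts to succeed below the spectral threshold when $\beta<2/3$, and above it when $\beta>2/3$. We locate the transition in both cases.

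## 1 Introduction

A spectral algorithm for a planted problem usually has two stages. An eigenvector gives an approximate solution, and a combinatorial clean-up repairs it. Mitra [18] proposed entrywise bounds on eigenvectors as a way to decide when the second stage can be dropped. His evidence included an experiment that his theorems do not cover. In a random graph on 500 vertices with a planted 50-clique, the clique was exactly the set of the 50 largest entries of the second eigenvector [18, Figure 2(b)]. In this paper we determine when this happens.

The natural guess is that it requires $k\geqslant(1+\epsilon)\sqrt n$. The value $k=\sqrt n$ is the spectral threshold, an instance of the transition of Baik, Ben Arous and Péché [4]. Above it, an eigenvalue leaves the bulk of the spectrum and its eigenvector is correlated with the clique. Below it, the correlation tends to zero [10, 19]. The entrywise perturbation bounds proved since Mitra's paper [1, 6, 11] need the planted eigenvalue to stand well clear of the noise, so they do not reach this threshold.

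The guess is wrong: exact recovery needs neither an outlying eigenvalue nor a correlation bounded away from zero. Informally, an eigenvector is a multiple $\omega u$ of the planted direction $u$, plus noise of size $\sqrt{\log n/n}$ in each entry. The first term lifts the planted entries by $\omega/\sqrt k$, so an overlap $\omega$ of order $\sqrt{k\log n/n}$ is enough. At relative distance $\delta$ below the threshold, $\omega$ is about $Z/(\delta\sqrt n)$, an effect found for covariance matrices in [8]. Comparing these two quantities gives the window in the abstract.

Making this exact requires the joint behaviour of the overlap and the extreme entries, for polynomially many eigenvectors whose eigenvalues are polynomially close together. We first prove an entrywise bound that needs no eigenvalue gap. We then compare the graph with a Gaussian model, at a resolution finer than every gap near the edge of the spectrum.

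Section 2 states the results for a planted community. Section 3 treats the second eigenvector. Section 4 finds how far the other eigenvectors can go. Section 5 specializes to cliques and discusses related work.

## 2 Notation and Results

Fix $\beta\in[1/2,1)$ with $\beta\ne2/3$, and let $K\subset[n]$ have size $k=n^{\beta+o(1)}$. Distinct vertices are joined independently, with probability $(1+\varepsilon)/2$ if both lie in $K$ and $1/2$ otherwise. Here $\varepsilon=\varepsilon(n)\in(0,1]$, and $\varepsilon=1$ gives a planted clique. Define

$$\theta_0=\frac{\varepsilon k}{\sqrt n},\qquad T=\sqrt{2\log n}+\sqrt{2\log k}.$$

The spectral threshold is $\theta_0=1$. We assume throughout that $1/C_0\leqslant\theta_0\leqslant C_0$ for an arbitrary constant $C_0\geqslant1$. In particular $k\geqslant\sqrt n/C_0$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of the adjacency matrix $A$, in decreasing order of eigenvalue. A vector $v$ **separates** $K$ if its entries on $K$ are all larger, or all smaller, than its other entries. Equivalently $\Gamma(v)>0$, where

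$$\Gamma(v)=\sqrt n\,\max\Big\{\min_Kv-\max_{K^c}v,\ \min_{K^c}v-\max_Kv\Big\}.$$

"With high probability" means with probability $1-o(1)$. The letters $Z,Z_j$ denote independent standard normal variables.

**Theorem 1.** *(a) If $\beta<2/3$, then*

$$\mathbb P(v_2\text{ separates }K)=\mathbb P\left(|Z|>(1-\theta_0)\sqrt k\,T\right)+o(1).$$

*(b) Let $\beta>2/3$ and fix $\zeta>0$. If $\theta_0\geqslant1+(1+\zeta)\frac{kT^2}{2n}$, then with high probability $v_2$ separates $K$. If $\theta_0\leqslant1+(1-\zeta)\frac{kT^2}{2n}$, then with high probability it does not.*

**Theorem 2.** *Let $\beta<2/3$. Suppose that $\rho_n=(1-\theta_0)\sqrt k$ is at least $1/\log n$ and tends to $\rho\in[0,\infty]$. Put*

$$\nu=1-\tfrac32\beta-\rho^2(1+\sqrt\beta)^2.$$

*If $\nu>0$, then with high probability $n^{\nu+o(1)}$ of the vectors $v_1,\dots,v_n$ separate $K$. If $\nu<0$, then with high probability none does.*

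An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if, for every $\tau>0$, $|X|\leqslant n^\tau Y$ with overwhelming probability. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $\beta$ and $C_0$.

Let $m(z)$ be the Stieltjes transform of the semicircle law on $[-2,2]$, so that $m+1/m=-z$. For a large constant $L$, put

$$\mathcal D_\tau=\{z=E+\mathrm iy:\ |E|\leqslant L,\ n^{-1+\tau}\leqslant y\leqslant1\},\qquad\Psi(z)=\sqrt{\frac{\operatorname{Im}m}{ny}}+\frac1{ny}.$$

On $\mathcal D_\tau$, with $\kappa=||E|-2|$, we have the standard estimates

$$1\lesssim|m|\leqslant1,\qquad|m+1|\lesssim|z-2|^{1/2},\qquad\operatorname{Im}m\asymp\begin{cases}\sqrt{\kappa+y}&|E|\leqslant2,\\ y/\sqrt{\kappa+y}&|E|\geqslant2.\end{cases}\tag{1}$$

Thus $n^{-1/2}\lesssim\Psi\leqslant2n^{-\tau/2}$. We use two known results.

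**Theorem 3** (isotropic local law [7])**.** *Let $Y$ be real symmetric, with independent centred entries on and above the diagonal. Assume that $\mathbb EY_{ab}^2=(1+\delta_{ab})/n$ and $\mathbb E|\sqrt nY_{ab}|^r\leqslant C_r$ for all $r$. Then, uniformly in $z\in\mathcal D_\tau$ and in deterministic unit vectors $x,x'$,*

$$x^T(Y-z)^{-1}x'-m(z)(x\cdot x')\prec\Psi(z).$$

The normalization in [7] differs by a factor $1+O(1/n)$, which does not affect the bound. Let $H$ be a GOE matrix, that is, the Gaussian case of $Y$.

**Theorem 4.** *(a) [12] We have $\|H\|-2\prec n^{-2/3}$. Simultaneously for all intervals, the number of eigenvalues of $H$ in the interval differs from $n$ times its semicircle measure by $\prec1$.*

*(b) [14] Fix $\tau>0$. If $u$ is a unit vector and $1+n^{-1/3+\tau}\leqslant\theta\leqslant C$, then*

$$\lambda_{\max}(H+\theta uu^T)-\theta-1/\theta\prec\sqrt{(\theta-1)/n}.$$

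By monotonicity in $\theta$, for all $0\leqslant\theta\leqslant C$ this gives

$$\lambda_{\max}(H+\theta uu^T)-2\prec(\theta-1)_+^2+n^{-2/3}.\tag{2}$$

## 3 Proofs

### 3.1 An Entrywise Bound without a Gap

Write

$$\frac{2A+\mathrm{Id}}{\sqrt n}=W+S,\qquad S=\frac{\mathbf 1\mathbf 1^T+\varepsilon\mathbf 1_K\mathbf 1_K^T}{\sqrt n}.$$

The off-diagonal entries of $W$ are centred. They are uniform on $\pm n^{-1/2}$ outside $K\times K$, and have variance $(1-\varepsilon^2)/n$ inside it. The diagonal is $-\varepsilon/\sqrt n=O(1/k)$ on $K$ and zero elsewhere.

In the orthonormal basis obtained by normalizing $\mathbf 1$ and $\mathbf 1_K-\frac kn\mathbf 1$, the matrix $S$ has diagonal entries $\sqrt n+\theta_0k/n$ and $\theta_0(1-k/n)$, and off-diagonal entry $O(\sqrt{k/n})$. A rotation by $O(\sqrt k/n)$ diagonalizes it:

$$S=\varphi ff^T+\theta uu^T,\qquad\varphi=\sqrt n+O(1),\qquad\theta=\theta_0+O(k/n).\tag{3}$$

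The orthonormal vectors $f,u$ span the vectors that are constant on $K$ and on $K^c$. The vector $u$ equals $(1+o(1))k^{-1/2}$ on $K$ and $o(k^{-1/2})$ on $K^c$.

For $s\in[0,1]$, form a symmetric matrix $W^s$ by taking each entry on or above the diagonal, independently, from $W$ with probability $s$ and from an independent $H$ otherwise. This interpolation is taken from [15]. From now on $\theta\in[1/(2C_0),2C_0]$ is a free parameter, $S=\varphi ff^T+\theta uu^T$, and

$$M^s=W^s+S.$$

The graph corresponds to $s=1$, with $\theta$ as in (3). We write $\lambda_j,v_j$ for the eigenvalues and eigenvectors of $M^s$, and put

$$G(z)=(W^s-z)^{-1},\qquad R(z)=(M^s-z)^{-1}.$$

The usual net bound for subgaussian entries gives $\|W^s\|\leqslant C$ with overwhelming probability. We choose $L$ so that, on this event, $\lambda_1\geqslant\sqrt n-L$ and $|\lambda_j|\leqslant L-1$ for $j\geqslant2$.

Let $\mathcal T$ consist of $f$, $u$ and the coordinate vectors, and let

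$$\Lambda(z)=\max_{x,x'\in\mathcal T}|x^TG(z)x'-m(z)(x\cdot x')|.$$

All estimates below are uniform in $s$.

**Lemma 5.** *For fixed $\tau\in(0,1/10)$, we have $\Lambda(z)\prec\Psi(z)$ simultaneously for all $z\in\mathcal D_\tau$.*

*Proof.* We add the missing variance and show that the resolvent barely moves. Let $P$ be symmetric, with entries $P_{ab}=-\mathbb EW^s_{ab}\pm p_{ab}$. The signs are independent and uniform, and $p_{ab}^2=(1+\delta_{ab})/n-\operatorname{Var}W^s_{ab}\geqslant0$. Theorem 3 applies to $W^s+P$. The entries of $P$ are $O(n^{-1/2})$ on the diagonal, $O(1/k)$ on the rest of $K\times K$, and zero elsewhere. Hence $\|P\|\prec n^{-1/4}$ and

$$\max_{a,b}P_{ab}^2\lesssim\frac1n,\qquad\max_a\sum_bP_{ab}^2\lesssim\frac1k,\qquad\sum_{a,b}P_{ab}^2\lesssim1.\tag{4}$$

The same three bounds hold for $p_{ab}^2$.

Fix $z$, condition on $W^s$, and suppose that $\Lambda(z)\leqslant n^{-\tau/4}$. Put $\ell=\Lambda(z)+n^{-1/4}$. Add the entries of $P$ one symmetric pair at a time. Stop as soon as some $x^TGx'$ with $x,x'\in\mathcal T$ has moved by more than $\ell$. Until then $|(Gx)(a)|\leqslant|x(a)|+2\ell$. By the resolvent identity, step $ab$ changes $x^TGx'$ by

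$$-\frac{P_{ab}}{1+\delta_{ab}}\big[(Gx)(a)(Gx')(b)+(Gx)(b)(Gx')(a)\big]+O\Big(P_{ab}^2\big[x(a)^2+x(b)^2+x'(a)^2+x'(b)^2+\ell^2\big]\Big).$$

By (4), the error terms sum to $O(1/k+\ell^2)=O(\ell^2)$. The means $\mathbb EP_{ab}$ are $O(1/k)$ and vanish unless $a=b\in K$, so they also contribute $O(\ell^2)$. The signs give a martingale. The squares of the bounds on its increments sum to at most

$$C\sum_{a,b}p_{ab}^2(x(a)^2+\ell^2)(x'(b)^2+\ell^2)\lesssim\frac1n+\frac{\ell^2}k+\ell^4\lesssim\ell^4.$$

By Azuma's inequality, with overwhelming probability each total movement is at most $\ell^2\log n<\ell$, so the process is never stopped. Theorem 3 then gives $\Lambda\prec\Psi+\Lambda^2$, and hence $\Lambda\prec\Psi$.

We have shown that $\Lambda(z)\prec\Psi(z)$ on the event $\Lambda(z)\leqslant n^{-\tau/4}$. At $y=1$ this event has overwhelming probability, since $\|P\|\prec n^{-1/4}$. Now $\Lambda$ is $2n^2$-Lipschitz and $\Psi\leqslant2n^{-\tau/2}$. The lemma follows by decreasing $y$ along a grid of mesh $n^{-4}$. $\square$

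A *neighbour* of $W^s$ is obtained by resetting one symmetric pair of entries to any value $h$ with $|h|\leqslant h_0:=n^{-1/2}\log n$. With overwhelming probability all entries of $W^s$ are at most $h_0$ in absolute value, and a reset changes $\Lambda$ by $O(h_0)\prec\Psi$. So Lemma 5 holds simultaneously for all neighbours. Lemmas 6–8 are deterministic consequences of Lemma 5 and the norm bound, so they also hold for all neighbours.

**Lemma 6.** *Simultaneously for all $j\geqslant2$:*

*(a) $\|v_j-(u\cdot v_j)u\|_\infty\prec n^{-1/2}$ and $f\cdot v_j\prec n^{-1}$;*

*(b) if $\theta<1$, then $u\cdot v_j\prec n^{-1/2}\big(1-\theta+\sqrt{(2-\lambda_j)_+}\big)^{-1}$;*

*(c) $(u\cdot v_j)^2\prec(\theta-1)_++n^{-1/3}$.*

*Proof.* Write $v=v_j$ and $\lambda=\lambda_j$. Fix a small $\tau$, and choose $z=\lambda+\mathrm iy$ with $ny\operatorname{Im}m(z)=n^\tau$. By (1), $z\in\mathcal D_\tau$. Here $\Psi\leqslant2n^{-\tau/2}\operatorname{Im}m$, so we may assume that $\Lambda\leqslant n^{-\tau/4}\operatorname{Im}m$.

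The eigenvalue equation gives $v=-GSv-\mathrm iyGv$. For $x\in\mathcal T$,

$$y|x^TGv|\leqslant y\|Gx\|=\sqrt{y\operatorname{Im}x^TGx}\leqslant2n^{(\tau-1)/2}.$$

Put $r=v+mSv$ and $B=\varphi|f\cdot v|+\theta|u\cdot v|$. Then

$$|x\cdot r|\leqslant\Lambda B+2n^{(\tau-1)/2}\qquad(x\in\mathcal T).$$

We have $f\cdot r=(1+\varphi m)(f\cdot v)$ and $u\cdot r=(1+\theta m)(u\cdot v)$. Taking imaginary parts and adding gives $B\operatorname{Im}m\leqslant2\Lambda B+4n^{(\tau-1)/2}$. Hence $\Lambda B\leqslant n^{(\tau-1)/2}$, and

$$|x\cdot r|\leqslant3n^{(\tau-1)/2}\qquad(x\in\mathcal T).\tag{5}$$

The vectors $v$ and $r$ have the same projection on $\{f,u\}^\perp$, and $|1+\varphi m|\gtrsim\sqrt n$. As $\tau$ is arbitrary, (a) follows.

Taking $x=u$ in (5) gives

$$(u\cdot v)^2\leqslant9n^{\tau-1}|1+\theta m|^{-2}.$$

If $\lambda<0$, then $\operatorname{Re}m\geqslant0$, so $|1+\theta m|\geqslant1$ and both (b) and (c) hold. Let $\lambda\geqslant0$. Part (b) follows from (1) and $|1+\theta m|\geqslant\max(1-\theta,\theta\operatorname{Im}m)$.

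For (c), put $d=(\theta-1)_++n^{-1/3}$. Since $1/(nd^2)\leqslant d$, we are done whenever $|1+\theta m|\gtrsim d$. This holds if $\lambda\geqslant2+4d^2$, because then $|m(z)|\leqslant|m(\lambda)|\leqslant1/(1+2d)$. If $\lambda<2+4d^2$, then $\operatorname{Im}m\gtrsim y/\sqrt{d^2+y}$, so it also holds when $y\geqslant d^2$. In the remaining case,

$$(u\cdot v)^2\lesssim\frac{n^{\tau-1}}{(\operatorname{Im}m)^2}=\frac y{\operatorname{Im}m}\lesssim d.\qquad\square$$

**Lemma 7.** *Fix $\tau\in(0,1/10)$. With overwhelming probability, no $v_j$ with $j\geqslant2$ and $|u\cdot v_j|\leqslant n^{-\tau}\sqrt{k/n}$ separates $K$.*

*Proof.* Let $v$ be such a vector. By Lemma 6(a), $\|v\|_\infty\prec n^{-1/2}$, and the projection of $v$ on the span of $f,u$ has norm at most $2n^{-\tau}\sqrt{k/n}$. So the averages of $v$ over $K$ and over $K^c$ are at most $b=2n^{-\tau-1/2}$ in absolute value.

If $v$ separates $K$, then after a possible change of sign all its entries on $K^c$ are at most $b$. Therefore $\sum_{i\notin K}|v(i)|\leqslant3nb$, and

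$$1=\|v\|^2\leqslant k\|v\|_\infty^2+3nb\|v\|_\infty\prec k/n+n^{-\tau},$$

a contradiction. $\square$

Now fix

$$c=\frac{1-\beta}{100},\quad\sigma=\frac{\min(c,|\beta-2/3|)}{100},\quad\eta=n^{-1+c},\quad\psi=n^{3\sigma-c},\quad I=[2-n^{-1/2+c},\,2+n^{-2c}].$$

Call $\theta$ *admissible* if $\theta\leqslant\theta_*$, where

$$\theta_*=\begin{cases}1-n^{-\sigma}k^{-1/2}&\beta<2/3,\\1+n^{2\sigma}k/n&\beta>2/3.\end{cases}$$

For admissible $\theta$, Lemma 6 gives

$$u\cdot v_j\prec n^\sigma\sqrt{k/n},\qquad\|v_j\|_\infty\prec n^{\sigma-1/2}\qquad(j\geqslant2).\tag{6}$$

We count eigenvalues near $E$ by means of

$$Q_y(E)=y\operatorname{Im}\operatorname{tr}R(E+\mathrm iy)=\sum_j\frac{y^2}{(\lambda_j-E)^2+y^2}.$$

This increases with $y$. By interlacing, it differs from $y\operatorname{Im}\operatorname{tr}G$ by at most 4. So on $\mathcal D_\tau$, Lemma 5 gives

$$Q_y(E)\prec1+ny\operatorname{Im}m(E+\mathrm iy).\tag{7}$$

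**Lemma 8.** *If $\theta$ is admissible, then with overwhelming probability*

$$|R_{ab}(E+\mathrm i\eta)+\delta_{ab}|\leqslant\psi\quad\text{for all }a,b\text{ and all }|E-2|\leqslant2n^{-2c}.\tag{8}$$

*Proof.* Start at height $y=n^{-2c}$. There $|m+1|\lesssim n^{-c}$, $\operatorname{Im}m\asymp n^{-c}$ and $\Lambda\leqslant n^{-1/4}$. With $V=(f,u)$ and $D=\operatorname{diag}(\varphi,\theta)$,

$$R=G-GV(D^{-1}+V^TGV)^{-1}V^TG.$$

The inverse has norm $O(n^c)$, and the rows of $GV$ have norm $O(n^{-1/4})$. So $R_{ab}=-\delta_{ab}+O(n^{-c})$ at this height.

For $\eta\leqslant y\leqslant n^{-2c}$, we get from (6) and (7) that

$$|\partial_yR_{ab}|\leqslant\sum_j\frac{|v_j(a)v_j(b)|}{(\lambda_j-E)^2+y^2}\prec\frac1n+n^{2\sigma-1}\frac{Q_y(E)}{y^2}\prec n^{2\sigma}\Big(\frac1{ny^2}+\frac{n^{-c}}y\Big).$$

The term $1/n$ accounts for $j=1$. The integral over $y$ is $\prec n^{2\sigma-c}$. $\square$

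### 3.2 The Gaussian Model

In this subsection $s=0$, $\theta$ is admissible, and $2\leqslant J\leqslant n^{1/4+c}$.

Let $M'$ be the compression of $M^0$ to $f^\perp$. It is a GOE matrix of dimension $n-1$, scaled by $1+O(1/n)$, plus $\theta uu^T$. Denote its eigenvalues by $\mu_2\geqslant\dots\geqslant\mu_n$ and its unit eigenvectors by $w_2,\dots,w_n$. Then $\lambda_j\leqslant\mu_j\leqslant\lambda_{j-1}$.

**Lemma 9.** *With high probability:*

*(a) for $2\leqslant j\leqslant J$, both $\lambda_j$ and $\mu_j$ lie in $I$, at distance more than $\eta$ from its ends;*

*(b) $\max_{E\in I}Q_\eta(E)\leqslant1+o(1)$;*

*(c) with suitable signs, $\max_{2\leqslant j\leqslant J}\|v_j-w_j\|=o(n^{-1/2})$.*

*Proof.* Part (a) follows from Theorem 4(a), (2) and interlacing. The same facts show that at most $n^{1/4+2c}$ eigenvalues exceed $2-2n^{-1/2+c}$. We claim that, with high probability, no two of these are within $\eta'=n^{-1+2c}$ of each other.

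The ordered eigenvalues have density proportional to

$$\prod_{i<l}(\lambda_i-\lambda_l)\;e^{-n\|\lambda\|^2/4}\,\Omega(\lambda),\qquad\Omega(\lambda)=\mathbb E_O\exp\Big(\frac n2\operatorname{tr}SO\operatorname{diag}(\lambda)O^T\Big),$$

where $O$ is a uniform orthogonal matrix. The function $\Omega$ is symmetric and convex, so it is monotone under majorization.

Put $N=n^c$, $y=n^{-3/4-c}$ and $g=y/(4N)$. By (7) we may assume that

$$Q_y(E)\leqslant N\quad\text{for }2-3n^{-1/2+c}\leqslant E\leqslant L.\tag{9}$$

Suppose that $\lambda_j-\lambda_{j+1}\leqslant\eta'$ for two of the eigenvalues in question. Extend this pair to a maximal run $\lambda_p,\dots,\lambda_q$ in which consecutive gaps are less than $g$. By (9), the run has at most $2N$ members, and its diameter is at most $y/2$.

Move each of $\lambda_p,\dots,\lambda_j$ up by $t/(j-p+1)$, and each of $\lambda_{j+1},\dots,\lambda_q$ down by $t/(q-j)$. Parametrize the resulting line by the gap $d=\lambda_j-\lambda_{j+1}$, and consider $0<d\leqslant d_0:=y/N^4$. On this segment $|t|\leqslant y/N^3<g/2$, so the order is preserved.

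As $d$ grows, $\Omega$ does not decrease. Neither do the factors $\lambda_i-\lambda_l$ inside the run, and one of those factors is $d$. The logarithmic $t$-derivative of the remaining factors is a difference of two averages, over points of the run, of

$$U(x)=\sum_{l\notin[p,q]}\frac1{x-\lambda_l}-\frac{nx}2.$$

Within distance $g/2$ of the interval spanned by the original run, (9) gives $|U'|\lesssim N^3/y^2$. The derivative is therefore $O(N^3/y)$, and the product of the remaining factors varies by a bounded ratio along the segment.

So, up to a bounded factor, the density on the segment is $d$ times a nondecreasing function. On any such line, the conditional probability of $d\leqslant\eta'$ is $O((\eta'/d_0)^2)=O(n^{-1/2+14c})$. For fixed $(p,j,q)$ the lines are parallel, so we can integrate this bound over them. There are $O(n^{1/4+4c})$ triples, and $18c<1/4$. This proves the claim.

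It follows that, for $E\in I$, at most one eigenvalue is closer than $\eta'/2$ to $E$. The others satisfy

$$\sum_{l:\,|\lambda_l-E|\geqslant\eta'/2}(\lambda_l-E)^{-2}\leqslant5Q_{\eta'}(E)/\eta'^2\leqslant5n^{2-3c}.\tag{10}$$

Hence $Q_\eta(E)\leqslant1+5n^{-c}$, which is (b).

For (c), take the inner product of $M^0w_j=\mu_jw_j+(w_j\cdot Hf)f$ with $v_l$:

$$(\lambda_l-\mu_j)(w_j\cdot v_l)=(w_j\cdot Hf)(f\cdot v_l).$$

The projection of $Hf$ on $f^\perp$ is independent of $M'$, so $w_j\cdot Hf\prec n^{-1/2}$. Thus $w_j\cdot v_1\prec1/n$. For $l\geqslant2$ the right side is $\prec n^{-3/2}$, by Lemma 6(a). By (10), the eigenvectors $v_l$ with $|\lambda_l-\mu_j|\geqslant\eta'/2$ carry at most $n^{-1-2c}$ of the squared norm of $w_j$.

So $w_j$ is within $o(n^{-1/2})$ of $\pm v_l$, where $\lambda_l$ is the eigenvalue nearest to $\mu_j$. By interlacing, $l\in\{j-1,j\}$, and $l=2$ when $j=2$. By orthogonality, distinct $j$ give distinct $l$. Induction on $j$ now gives $l=j$. $\square$

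Put $\omega_j=|u\cdot w_j|$ and $\alpha_j=\sqrt{n/k}\,\omega_j$.

**Lemma 10.** *Fix $\zeta>0$. There are events $\mathcal B_j$, each of probability $1-o(1)$ and independent of $(\omega_l)_l$, such that with high probability, for all $2\leqslant j\leqslant J$:*

*(a) if $\Gamma(v_j)>-1$, then $\alpha_j\geqslant(1-\zeta)T$;*

*(b) if $\mathcal B_j$ holds, then $\Gamma(v_j)\geqslant(1-\zeta)\alpha_j-(1+\zeta)T$.*

*Proof.* By Lemma 9(c) and (6), $\Gamma(v_j)=\Gamma(w_j)+o(1)$ and $\omega_j=o(1)$, uniformly in $j$. Choose signs so that $w_j=\omega_ju+\sqrt{1-\omega_j^2}\,\xi_j$. The law of $M'$ is invariant under rotations of $\{f,u\}^\perp$. So $\xi_j$ is uniform on the unit sphere of that space, and is independent of $(\omega_l)_l$.

Let $T_j^\pm=\sqrt n\,(\max_{K^c}(\pm\xi_j)-\min_K(\pm\xi_j))$. Then

$$\Gamma(w_j)=\max_\pm\big\{\pm(1+o(1))\alpha_j-(1+o(1))T_j^\pm\big\}.$$

Represent $\xi_j$ as the normalized projection of a standard Gaussian vector in $\mathbb R^n$. With overwhelming probability, the projection changes each entry by $o(1)$ and has norm $(1+o(1))\sqrt n$.

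The maximum of $r$ independent standard normals is below $(1-\zeta/4)\sqrt{2\log r}$ with probability at most $\exp(-r^{\zeta'})$, for some $\zeta'>0$. It is above $(1+\zeta/4)\sqrt{2\log r}$ with probability $o(1)$. So with overwhelming probability all the $T_j^\pm$ are at least $(1-\zeta/2)T$, which gives (a). For (b), take $\mathcal B_j=\{T_j^+\leqslant(1+\zeta/2)T\}$. $\square$

It remains to find the overlaps. Part (a) below uses the classical Gaussian representation of the spherical spin glass [16].

**Lemma 11.** *(a) Let $\beta<2/3$, and let $\delta=1-\theta$ satisfy $n^{-\sigma}k^{-1/2}\leqslant\delta\leqslant1/\log n$. With high probability, $\mu=(\mu_j)$ has the following property. There are numbers $b_j\leqslant(1+o(1))/(n\delta^2)$, with equality for $j=o(n\delta^3)$, such that for every set $\mathcal J$ of $o(n\delta^3)$ indices, the law of $(\omega_j)_{j\in\mathcal J}$ given $\mu$ is at most $1+o(1)$ times the law of $(\sqrt{b_j}|Z_j|)_{j\in\mathcal J}$. In particular, these laws are at total variation distance $o(1)$.*

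*(b) Let $\beta>2/3$. If $1+k/n\leqslant\theta\leqslant\theta_*$, then $\omega_2^2=(2+o(1))(\theta-1)$ with high probability. If $\theta\leqslant1+k/n$, then $\alpha_2^2\leqslant3$ with high probability.*

*Proof.* (a) Note that $n\delta^3$ is at least a positive power of $n$. Given $\mu$, and with random signs for the eigenvectors, the vector $x=(u\cdot w_j)_j$ has density proportional to $\exp(\frac{n\theta}2\sum\mu_jx_j^2)$ on the unit sphere. Put

$$b_j=\frac1{n\theta(\gamma-\mu_j)},$$

where $\gamma>\mu_2$ is determined by $\sum b_j=1$. Then $x$ has the law of $(\sqrt{b_j}Z_j)_j$ conditioned on $\sum b_j(Z_j^2-1)=0$.

For $\kappa\asymp\delta^2$, Theorem 4(a), (2), interlacing and integration by parts give

$$\frac1n\sum_j\frac1{2+\kappa-\mu_j}+m(2+\kappa)\prec\frac1{n\delta^2}.$$

This error is $o(\delta)$, and $-m(2+\kappa)=1-\sqrt\kappa+O(\kappa)$. Hence $\gamma=2+(1+o(1))\delta^2$. Also $|\mu_j-2|\leqslant C(j/n)^{2/3}+o(\delta^2)$. This proves the assertions about $b_j$, and shows that $b_j\asymp b_2$ for $j\leqslant n\delta^3$. In particular $\sum_{j\in\mathcal J}b_j^2=o(\sum_jb_j^2)$.

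Consider $\sum b_j(Z_j^2-1)$, taken either over all $j$ or over $j\notin\mathcal J$. The two sums have asymptotically equal variances, and each term contributes a vanishing fraction of the variance. After normalization, their characteristic functions tend to $e^{-t^2/2}$. Each has modulus $\prod(1+a_jt^2)^{-1/4}$, where $\sum a_j=2$ and $\max a_j\leqslant1/4$. By concavity of the logarithm, this is at most $(1+t^2/4)^{-2}$. Fourier inversion shows that both normalized densities converge uniformly to the standard normal density.

The likelihood ratio in the lemma is a value of the density of the partial sum, divided by the density of the full sum at $0$. It is therefore at most $1+o(1)$.

(b) As a function of $\theta$, the top eigenvalue $\mu_2$ of $M'$ is convex, with subgradient $\omega_2^2$. Bound this subgradient by the two difference quotients with step $\zeta(\theta-1)$, and apply Theorem 4(b). The error is $\prec\zeta^{-1}(n(\theta-1))^{-1/2}$, which is $o(\theta-1)$ because $\beta>2/3$. Letting $\zeta\to0$ gives $\omega_2^2=(1+o(1))(1-\theta^{-2})=(2+o(1))(\theta-1)$. The last assertion follows because $\omega_2$ is nondecreasing in $\theta$. $\square$

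### 3.3 From the Gaussian Model to the Graph

Write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation under the law of $M^s$. Let

$$N_J(x)=\#\{2\leqslant j\leqslant J:\Gamma(v_j)>x\}.$$

**Lemma 12.** *Let $\theta$ be admissible, $2\leqslant J\leqslant n^{1/4+c}$ and $\{s,s'\}=\{0,1\}$. Uniformly in real $x$ and $q\geqslant1$,*

$$\mathbb P_s(N_J(x+1)\geqslant q)\leqslant\mathbb P_{s'}(N_J(x)\geqslant q/2)+o(1),$$

$$\mathbb P_s(\lambda_J>x+\eta)\leqslant\mathbb P_{s'}(\lambda_J>x)+o(1).$$

*Proof.* **Step 1: smoothing.** Call a smooth function *tame* if the absolute values of all its partial derivatives of orders 1 to 5 sum to at most $(\log n)^C$ at every point. By the chain rule, a tame function of uniformly tame functions is tame.

Let $B=\log^2n$. The soft maximum $\operatorname{smax}(t)=B^{-1}\log\sum e^{Bt_i}$ is tame. For polynomially many variables, it exceeds the maximum by $O(1/\log n)$. Replace each maximum and minimum in $\Gamma$ by its soft version. This gives an even, tame function $\tilde\Gamma$ of $\sqrt n\,v$, with $\tilde\Gamma=\Gamma+o(1)$.

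With $\phi(t)=1/(1+e^{-t})$, put

$$\tilde N=\sum_{j=2}^J\phi\big(B(\tilde\Gamma(v_j)-x-\tfrac12)\big).$$

Then $N_J(x+1)-o(1)\leqslant\tilde N\leqslant N_J(x)+o(1)$. Since $|\phi^{(r)}|\leqslant C\phi$ for $r\leqslant5$, the function $\log(1+\tilde N)$ is tame. Apply to it a smooth step that rises from 0 at $\log(1+0.6q)$ to 1 at $\log(1+0.9q)$. We obtain a tame $\Phi$ with

$$\mathbb 1\{N_J(x+1)\geqslant q\}\leqslant\Phi\leqslant\mathbb 1\{N_J(x)\geqslant q/2\}.$$

For the second assertion, let $\Phi$ instead be a smooth step in $\lambda_J/\eta$, rising from 0 at $x/\eta$ to 1 at $x/\eta+1$.

Next define the cutoff

$$X=\chi\big(\operatorname{smax}_EQ_\eta(E)\big)\,\chi_I(\lambda_2)\,\chi_I(\lambda_J),$$

where $E$ runs over a grid of mesh $\eta/100$ in $I$. Both $\chi$ and $\chi_I$ are smooth, with values in $[0,1]$. The function $\chi$ is 1 below $1.1$ and 0 above $1.3$. The function $\chi_I$ is supported in $I$, equals 1 at points of $I$ at distance at least $\eta$ from its ends, and is tame in $\lambda/\eta$. By Lemma 9, $\mathbb E_0X\to1$.

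If an eigenvalue in $I$ is within $\eta$ of another eigenvalue, then $Q_\eta>1.4$ at the nearest grid point. So on the support of $X$, each of $\lambda_2,\dots,\lambda_J$ lies in $I$ and is more than $\eta$ away from the rest of the spectrum. Thus $F=X\Phi$ is a smooth function of the matrix. It is tame in the variables

$$Q_\eta(E),\qquad\lambda_j/\eta,\qquad\sqrt n\,v_j(i)\qquad(2\leqslant j\leqslant J,\ i\in[n]).\tag{11}$$

It suffices to prove that $\mathbb E_1F-\mathbb E_0F\to0$, for our two choices of $\Phi$ and for $\Phi=1$.

**Step 2: derivatives.** Let $M$ lie in the support of $X$ and satisfy (8). Fix $a,b$. Let $\Delta$ have ones in positions $ab$ and $ba$, and zeros elsewhere. Put $\psi_i=\psi+\mathbb 1\{i\in\{a,b\}\}$. Fix $2\leqslant j\leqslant J$ and write $v=v_j$.

Let $z$ lie on the circle $|z-\lambda_j|=\eta/2$, and let $E=\operatorname{Re}z$. Every eigenvalue $\lambda$ satisfies $|\lambda-E-\mathrm i\eta|\leqslant4|\lambda-z|$. The spectral decomposition and Cauchy–Schwarz give

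$$|R_{il}(z)-R_{il}(E+\mathrm i\eta)|\leqslant6\max_r\operatorname{Im}R_{rr}(E+\mathrm i\eta)\leqslant6\psi.$$

So $|R_{il}(z)+\delta_{il}|\leqslant7\psi$. For complex $|h|\leqslant1/10$, the Neumann series for the resolvent $R^h$ of $M+h\Delta$ therefore converges on the circle, and

$$|R^h_{il}(z)-R_{il}(z)|\lesssim\psi_i\psi_l.$$

The projection $\Pi(h)=-\frac1{2\pi\mathrm i}\oint R^h\,dz$ is holomorphic in $h$ and has rank one. It satisfies $|\Pi_{il}(h)-v(i)v(l)|\lesssim\eta\psi_i\psi_l$.

By (8), $v(i)^2\leqslant\eta\operatorname{Im}R_{ii}(\lambda_j+\mathrm i\eta)\leqslant\eta\psi=n^{3\sigma-1}$ for all $i$. Hence some $l\notin\{a,b\}$ has $v(l)^2\geqslant1/(2n)$. For this $l$, we have $\Pi_{ll}(h)=v(l)^2(1+O(n^{3\sigma}\psi))$. The vector $v^h(i)=\Pi_{il}(h)/\sqrt{\Pi_{ll}(h)}$, with the branch chosen so that $v^0=v$, is holomorphic in $h$. For real $h$ it is a unit eigenvector. It satisfies

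$$\sqrt n\,|v^h(i)-v(i)|\lesssim n^{5\sigma}\psi_i.$$

For the eigenvalue, the identity

$$(\lambda_j(h)-\lambda_j)\Pi_{ll}(h)=-\frac1{2\pi\mathrm i}\oint(z-\lambda_j)(R^h_{ll}-R_{ll})\,dz$$

gives $|\lambda_j(h)-\lambda_j|/\eta\lesssim n^{3\sigma}\psi$.

Finally, at $z=E+\mathrm i\eta$ with $E\in I$, the entries of $R^2$ are at most $\max_r\operatorname{Im}R_{rr}/\eta\leqslant\psi/\eta$ in absolute value. The Neumann series then gives $\eta|\operatorname{tr}R^h-\operatorname{tr}R|\lesssim\psi$.

By Cauchy's estimates, the first five $h$-derivatives at $0$ of the variables (11) are $O(n^{5\sigma}\psi)$. The only exceptions are the variables $\sqrt n\,v_j(a)$ and $\sqrt n\,v_j(b)$, whose derivatives are $O(n^{5\sigma})$.

For each $i$, let $\pi_i$ be the sum of the absolute values of those partial derivatives of $F$ in the variables (11), of orders 1 to 5, that involve some $\sqrt n\,v_j(i)$. These numbers do not depend on $a,b$, and tameness gives $\sum_i\pi_i\leqslant(\log n)^C$. By the chain rule,

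$$|\partial_{ab}^rF(M)|\lesssim n^{25\sigma}(\psi+\pi_a+\pi_b)\qquad(1\leqslant r\leqslant5).\tag{12}$$

In particular these derivatives are at most $n^{26\sigma}$. They vanish off the support of $X$, so the bounds hold for every $M$ satisfying (8).

**Step 3: interpolation.** Let $F_{ab}(h)$ be the value of $F$ when entry $ab$ of $W^s$ is reset to $h$. Then

$$\frac d{ds}\mathbb E_sF=\sum_{a\leqslant b}\mathbb E\big[F_{ab}(W_{ab})-F_{ab}(H_{ab})\big].$$

Let $d_{ab}=\max_{1\leqslant r\leqslant4}|\mathbb EW_{ab}^r-\mathbb EH_{ab}^r|$. Off the diagonal, $d_{ab}$ is $O(k^{-2})$ inside $K\times K$ and $O(n^{-2})$ outside it. On the diagonal, it is $O(1/k)$ on $K$ and $O(1/n)$ elsewhere. Hence

$$\sum_{a,b}d_{ab}\lesssim1,\qquad\max_a\sum_bd_{ab}\lesssim1/k.$$

Consider the event that (8) holds for every value $|h|\leqslant h_0$ of entry $ab$. It depends only on the other entries. It has overwhelming probability, by Lemma 8 for neighbours. Since $0\leqslant F\leqslant1$, its complement contributes negligibly.

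On this event, expand $F_{ab}$ at $0$ to fourth order. For $|h|\leqslant h_0$ the remainder is at most $n^{26\sigma}|h|^5$, and the event $|H_{ab}|>h_0$ contributes negligibly. For $r\leqslant4$ and $|W^s_{ab}|\leqslant h_0$, the derivative $F_{ab}^{(r)}(0)$ differs from $\partial^r_{ab}F(M^s)$ by at most $n^{26\sigma}h_0$. Summing (12) against $d_{ab}$ gives

$$\Big|\frac d{ds}\mathbb E_sF\Big|\lesssim n^{26\sigma}(\psi+1/k)+n^{27\sigma-1/2}.$$

This tends to zero uniformly in $s$, because $29\sigma<c$. $\square$

### Proof of Theorem 1

*Proof.* By (3), $\theta-\theta_0=O(k/n)$. This is $o(1/(\sqrt kT))$ when $\beta<2/3$, and it is always $o(kT^2/n)$. So it suffices to prove the theorem with $\theta$ in place of $\theta_0$.

**Case 1: $\theta$ is admissible.** Lemma 12 with $J=2$ and $q=1$ gives

$$\mathbb P_0(\Gamma(v_2)>1)-o(1)\leqslant\mathbb P_1(\Gamma(v_2)>0)\leqslant\mathbb P_0(\Gamma(v_2)>-1)+o(1).$$

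By Lemma 10, for every small fixed $\zeta>0$,

$$\mathbb P(\alpha_2\geqslant(1+3\zeta)T)-o(1)\leqslant\mathbb P_1(\Gamma(v_2)>0)\leqslant\mathbb P(\alpha_2\geqslant(1-\zeta)T)+o(1).\tag{13}$$

Let $\beta<2/3$ and $\delta=1-\theta\leqslant1/\log n$. By Lemma 11(a), $\alpha_2$ is within $o(1)$ in total variation of $(1+o(1))|Z|/(\delta\sqrt k)$. The variable $\log|Z|$ has a bounded density, so letting $\zeta\to0$ in (13) proves (a). If instead $\delta>1/\log n$, then both probabilities in (a) tend to zero, by Lemmas 6(b) and 7.

Let $\beta>2/3$. By Lemma 11(b), $\alpha_2^2=(2+o(1))(\theta-1)n/k$ when $\theta\geqslant1+k/n$, and $\alpha_2^2\leqslant3$ otherwise. Now (13) proves (b).

**Case 2: $\theta>\theta_*$.** We must show that $v_2$ separates $K$ with high probability. Keep $W$ fixed, and first lower the parameter to $\theta_*$. By Lemmas 10–12, $\Gamma(v_2)>n^{\sigma/2}$ with high probability at $\theta_*$. For any value of the parameter, Lemma 6(a) gives

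$$\Gamma(v_2)-(1+o(1))\sqrt{n/k}\,|u\cdot v_2|\prec1.\tag{14}$$

So $(u\cdot v_2)^2\geqslant n^\sigma k/(2n)$ at $\theta_*$.

The sum $\lambda_1+\lambda_2$ is convex in $\theta$, with subgradient $(u\cdot v_1)^2+(u\cdot v_2)^2$. This quantity therefore does not decrease when we raise the parameter back to $\theta$. Also $(\lambda_1-\theta)(u\cdot v_1)=u^TWv_1$, so $(u\cdot v_1)^2=O(1/n)$. Hence $(u\cdot v_2)^2\geqslant n^\sigma k/(3n)$ at $\theta$, and (14) gives $\Gamma(v_2)>0$. $\square$

## 4 Tightness

When the second eigenvector fails, another one may still succeed, because the overlaps near the edge behave like independent Gaussians. We now find how much this gains.

### Proof of Theorem 2

*Proof.* By (3), $\delta=1-\theta$ satisfies $\delta\sqrt k=(1+o(1))\rho_n$, and $\theta$ is admissible. Since $T^2=(2+o(1))(1+\sqrt\beta)^2\log n$, we have, for bounded $r\geqslant0$,

$$\mathbb P(|Z|>rT)=n^{-r^2(1+\sqrt\beta)^2+o(1)}.\tag{15}$$

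Fix small $\tau\in(0,c)$ and $\zeta>0$.

**Lower bound.** Let $\nu>0$, and take $J=\lfloor n^{1-3\beta/2-\tau}\rfloor$, which is $o(n\delta^3)$. Work in the Gaussian model. By Lemma 11(a) and (15), with high probability at least $n^{\nu-2\tau-C\zeta}$ indices $j\leqslant J$ have $\alpha_j\geqslant(1+3\zeta)T$. By Markov's inequality, with high probability $\mathcal B_j$ holds for at least half of them. For those indices, Lemma 10(b) gives $\Gamma(v_j)>1$.

By Lemma 12, the graph has at least $\frac14n^{\nu-2\tau-C\zeta}$ separating eigenvectors with high probability.

**Upper bound for $j\geqslant2$.** If $\delta>1/\log n$, then Lemmas 6(b) and 7 exclude every $j\geqslant2$. Otherwise take $J=\lceil n^{1-3\beta/2+\tau}\rceil$.

In the Gaussian model, Lemma 10(a) bounds $N_J(-1)$ by the number of $j\leqslant J$ with $\alpha_j\geqslant(1-\zeta)T$. Apply Lemma 11(a) to single indices. The conditional expectation of this number is at most

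$$2J\,\mathbb P\big(|Z|>(1-2\zeta)\rho_nT\big).$$

This is at most $n^{\nu+2\tau+C\zeta}$ if $\nu>0$. It is $o(1)$ if $\nu<0$ and $\tau,\zeta$ are small enough. By Markov's inequality and Lemma 12, with high probability the graph has $N_J(0)\leqslant n^{\nu+3\tau+C\zeta}$ in the first case, and $N_J(0)=0$ in the second.

Next consider $j>J$. In the Gaussian model, Theorem 4(a) and interlacing give $2-\lambda_J\gtrsim(J/n)^{2/3}\geqslant n^{-\beta+2\tau/3}$. By Lemma 12, with high probability $\lambda_J\leqslant2-n^{\tau/2}/k$ for the graph. On this event, Lemma 6(b) gives $u\cdot v_j\prec n^{-\tau/4}\sqrt{k/n}$ for all $j>J$. Lemma 7 excludes these eigenvectors.

**The first eigenvector.** The matrix $M^1-\mathbf 1\mathbf 1^T/\sqrt n$ has bounded norm. So we can write $v_1=a\mathbf 1/\sqrt n+v_\perp$, with $a\to1$, $v_\perp\perp\mathbf 1$ and $\|v_\perp\|=O(n^{-1/2})$. Consequently

$$\lambda_1v_1(i)=a\,\frac{2\deg(i)+1}n+O(n^{-1/2}).$$

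Thus $v_1$ orders any two vertices by degree, provided that their degrees differ by more than $C\sqrt n$.

Take one vertex of $K$ and a fixed number $r$ of vertices outside $K$. Their degrees have means $n/2+O(\sqrt n)$. After centring and division by $\sqrt n/2$, they converge to independent standard normals. So, with a probability whose lower limit tends to 1 as $r\to\infty$, the entry of the first vertex lies strictly between two of the others. Hence with high probability $v_1$ does not separate $K$.

Letting $\tau,\zeta\to0$ completes the proof. $\square$

## 5 Application to planted cliques

### 5.1 Algorithm and result

An eigenvector is defined only up to sign, so the algorithm looks at both ends of it.

---

**Algorithm 1** Ends$(A,k)$

---

Sort the vertices by their entries in $v_2(A)$.

Of the first $k$ vertices and the last $k$ vertices, return the set that spans more edges.

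---

If $v_2$ separates $K$, then one candidate is $K$ and the other is disjoint from it. With high probability, $K$ spans $\frac12\binom k2+\Theta(k\sqrt n)$ edges. By a union bound, every $k$-set disjoint from $K$ spans at most $\frac12\binom k2+O(k\sqrt{k\log n})$ edges. So the algorithm then returns $K$.

**Theorem 13.** *Plant a clique $K$ of size $k=\Theta(\sqrt n)$ in $\mathbf G_{n,1/2}$.*

*(a) If $k=\sqrt n-t\,n^{1/4}/\sqrt{\log n}$, where $t$ may depend on $n$, then $v_2$ separates $K$ with probability $\mathbb P(|Z|>(1+\sqrt2)t)+o(1)$.*

*(b) Let $\rho_*=1-1/\sqrt2$ and fix $\zeta>0$. If $k\geqslant\sqrt n-(\rho_*-\zeta)n^{1/4}$, then with high probability some eigenvector separates $K$. If $k\leqslant\sqrt n-(\rho_*+\zeta)n^{1/4}$, then with high probability none does.*

*(c) If $k=\lfloor\sqrt n\rfloor$, then with high probability $v_2$ separates $K$, although $\sum_{i\in K}v_2(i)^2\leqslant n^{-1/3+o(1)}$.*

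### 5.2 Related work

Alon, Krivelevich and Sudakov [3] recover the clique for $k\geqslant10\sqrt n$, using the second eigenvector followed by a clean-up. Nadakuditi [19] and Deshpande and Montanari [10, Proposition 1.1] identify $\sqrt n$ as the threshold for a nonvanishing correlation between the eigenvector and the clique.

The entrywise bounds of [1, 6, 11] remove the clean-up in many planted models. In particular, Bhardwaj and Vu [6] do so for cliques of size $C\sqrt n$ with $C$ large. Alaluusua and Vinay Kumar [2] prove a hypergraph version for $k\gg\sqrt n$. All of these work with a well separated eigenvalue. We know of no earlier theorem giving exact recovery from the entries of an adjacency eigenvector at or below the spectral threshold.

The closest work in random matrix theory is by Bloemendal, Knowles, Yau and Yin [8]. For spiked covariance matrices, they show that eigenvectors near the edge are biased towards a subcritical spike, and they find the limiting law of the overlap. Our theorems also require the joint behaviour of the overlap and the extreme entries, and the tails of polynomially many overlaps. In addition, our noise matrix depends on the planted set.

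Comparing eigenvectors by replacing one matrix entry at a time goes back to Knowles and Yin [13] and Tao and Vu [20]. The soft maximum appears in Chatterjee's invariance principle [9], and Benigni and Lopatto [5] use it to compare the largest entries of eigenvectors of Wigner matrices.

Theorem 13 describes the eigenvectors of the adjacency matrix, and does not improve the best algorithms for finding cliques. Other methods find smaller cliques [3, 10, 17]. Two cases remain untreated. One is $\beta=2/3$. The other is background density different from $1/2$, where Step 3 of Lemma 12 would have to deal with nonzero third moments.

### 5.3 Proof

*Proof of Theorem 13.* Take $\varepsilon=1$ and $\beta=1/2$. Then $\theta_0=k/\sqrt n$ and $T=(1+\sqrt2+o(1))\sqrt{\log n}$. By passing to subsequences, we may assume that the parameters below converge in $[-\infty,\infty]$.

In (a), we have $(1-\theta_0)\sqrt k\,T=(1+\sqrt2+o(1))\,t\sqrt{\theta_0}$. If $t$ is bounded, then $\theta_0\to1$. If $t\to\pm\infty$, the factor $\sqrt{\theta_0}$ does not affect the limit. So (a) follows from Theorem 1(a).

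In (b), we have $\rho_n=(\sqrt n-k)n^{-1/4}\sqrt{\theta_0}$. If $\rho_n<1/\log n$, then $v_2$ separates $K$ with high probability, by Theorem 1(a). Otherwise Theorem 2 applies, with $\nu=\frac14(1-\rho^2/\rho_*^2)$.

Part (c) follows from (a) and from Lemma 6(a) and (c). $\square$
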